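\documentclass[onecolumn,amsmath,amssymb,nofootinbib,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\id}{\openone}
\newcommand{\thv}{\boldsymbol{\theta}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\rt}{\widetilde{\rho}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\ZC}{\mathcal{Z}}

\begin{document}

\title{Optimal suppression of the quantum Fisher information\\ in noisy quantum neural networks}
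\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Quantum Fisher Information Matrix (QFIM) underlies the theory of overparametrization of Quantum Neural Networks (QNNs). Garc\'ia-Mart\'in, Larocca and Cerezo stated that local depolarizing noise of probability $p$ suppresses the entries and eigenvalues of the QFIM of an $M$-gate QNN as $\OC(e^{-2p(M+1)})$. Here we find the optimal form of this suppression, for arbitrary unital single-qubit noise. Suppose that the noise shrinks Bloch vectors by a factor $\lambda$, and let $s=n\lambda^{2(M+1)}$, where $n$ is the number of qubits. For normalized generators, we prove that the largest possible entry of the QFIM is $\Theta(\min\{1,s\})$, and that it equals $(1+o(1))s$ as $s\to0$, uniformly in $n$, $M$ and the noise. We then show that the eigenvalues beyond the first $\OC(n)$ acquire an additional factor that is exponentially small in their index. For fixed $\lambda$ and $M\approx n^a$, with $a>1$ not an integer, the smallest eigenvalue is at most $\lambda^{(2\lceil a\rceil-o(1))M}$, and this exponent is attained. The proofs use a dimension-free inequality that bounds the QFIM of any noisy circuit by the Bures radius of its set of outputs. This inequality also supplies a step that is missing from the earlier argument.
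\end{abstract}

\maketitle

\section{Introduction}

Classical neural networks often train and generalize well when they have far more parameters than data points~\cite{belkin}. This observation has motivated a theory of overparametrization for parametrized quantum circuits, or Quantum Neural Networks (QNNs)~\cite{cerezo}. Its central object is the Quantum Fisher Information Matrix (QFIM) of the output state. The rank of the QFIM counts the directions in which the state can be moved, and it has been used to define both overparametrization~\cite{larocca} and capacity~\cite{haug}. The eigenvalues say how fast the state moves in those directions.

On real hardware this picture must include noise. Local depolarizing noise brings the output of any circuit close to the maximally mixed state after logarithmic depth~\cite{aharonov,muller,franca}, and it flattens the training landscape~\cite{wang}. The effect can be much stronger for scrambling circuits~\cite{quek,tsubouchi}, while non-unital noise behaves differently~\cite{mele}. The way noise reshapes the spectrum of the QFIM has been studied numerically in Refs.~\cite{glc,scala}.

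The closest earlier work is that of Garc\'ia-Mart\'in, Larocca and Cerezo~\cite{glc}. They consider $M$ gates on $n$ qubits, interleaved with local depolarizing noise of probability $p$ and with arbitrary Pauli channels. Their main result (Theorem~4 there) states that the entries and eigenvalues of the QFIM are $\OC(e^{-2p(M+1)})$. Their entropic argument points to a prefactor linear in $n$. It does not establish one, because it bounds distances between output states, and such bounds do not by themselves control derivatives (see Section~\ref{sec:toy}). Rigorous exponential decay of the Fisher information follows from contraction in Hilbert--Schmidt norm, as in the work of Tsubouchi, Sagawa and Yoshioka~\cite{tsubouchi}. For local noise, however, that route gives a prefactor exponential in $n$, and so says nothing at logarithmic depth.

In this work we determine how large the QFIM of a noisy QNN can be. We allow any unital noise on each qubit, combined with arbitrary unital channels on the whole register. For this model we find the largest possible entry of the QFIM up to a universal constant at every depth, and with the exact leading constant once it is small (Theorem~\ref{th:main}). We then bound the individual eigenvalues (Theorem~\ref{th:spec}). When $M\gg n$, most of them obey a bound with a strictly larger exponent than that of Ref.~\cite{glc}. Explicit QNNs in the noise model of Ref.~\cite{glc} attain the new exponents (Theorem~\ref{th:tight}).

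Our proofs keep the strategy of Ref.~\cite{glc} of passing through the relative entropy. The link to the QFIM is provided by an inequality valid for all noise (Theorem~\ref{th:bures}). It is based on an interpolation formula of Boas~\cite{boas}, which is known in this field as a parameter-shift rule~\cite{theis}. A related classical fact is that the contraction coefficient of a channel is comparable to the squared Hellinger diameter of its outputs~\cite{ordentlich}. We also use two results of King on unital qubit channels~\cite{king02,king14}, and an extension of the quantum Mrs.~Gerber's lemma of Beigi and Mehrabi~\cite{beigi}.

\section{Framework}

\subsection{Quantum neural networks}

Let $d=2^n$. A QNN consists of $M$ gates $\CC^m_{\theta_m}(\cdot)=e^{-i\theta_mH_m}(\cdot)e^{i\theta_mH_m}$, where the $H_m$ are arbitrary Hermitian operators on $n$ qubits. Noise channels $\NC_1,\dots,\NC_{M+1}$, which do not depend on the parameters $\thv\in\mathbb{R}^M$, act around the gates. On an input state $\rho$ the output is
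\begin{equation}\label{eq:qnn}
\rt_{\thv}=\widetilde{\CC}_{\thv}(\rho)=\NC_{M+1}\circ\CC^M_{\theta_M}\circ\NC_M\circ\cdots\circ\CC^1_{\theta_1}\circ\NC_1(\rho)\,.
\end{equation}
The \emph{width} $\omega_m$ of $H_m$ is the difference between its largest and smallest eigenvalues. For instance, half of a non-identity Pauli string has width one. For $\vv\in\mathbb{R}^M$ we write
\begin{equation}
\Omega(\vv)=\sum_{m=1}^M|v_m|\,\omega_m\,,\qquad \omega=\max_m\omega_m\,,
\end{equation}
so that $\Omega(\vv)^2\leq M\omega^2$ for unit vectors $\vv$.

\subsection{Quantum noise preliminaries}

A unital qubit channel acts on Bloch vectors through a real $3\times3$ matrix, which we call its Bloch matrix.

\begin{definition}[Noise layer]\label{def:layer}
A noise layer with factor $\lambda\in(0,1]$ is a channel
\begin{equation}
\NC=\EC'\circ(\Phi_1\otimes\cdots\otimes\Phi_n)\circ\EC\,,
\end{equation}
where $\EC$ and $\EC'$ are arbitrary unital $n$-qubit channels, and each $\Phi_j$ is a unital qubit channel whose Bloch matrix has operator norm at most $\lambda$.
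\end{definition}

The model of Ref.~\cite{glc} is the case in which every $\Phi_j$ is depolarizing, $\lambda=1-p$, and $\EC,\EC'$ are Pauli channels. Since $\lambda=1$ is allowed, Definition~\ref{def:layer} also covers circuits with many gates between consecutive noise steps.

We use natural logarithms and denote the relative entropy by $S(\rho\|\sigma)$. We write $\Delta(\rho)$ for the relative entropy of $\rho$ to the maximally mixed state of the same system. For one qubit with a Bloch vector of length $r$ it equals
\begin{equation}
\varphi(r)=\frac{(1+r)\ln(1+r)+(1-r)\ln(1-r)}{2}=\sum_{l\geq1}\frac{r^{2l}}{2l(2l-1)}\,.
\end{equation}
The series, together with $\varphi(1)=\ln2$, gives
\begin{equation}\label{eq:phi}
\varphi(r)\leq r^2\ln2\,,\qquad 2\varphi(r)\leq r^2(1+r^2)\,.
\end{equation}
The \emph{polarization} $r(\rho)\in[0,1]$ of an $n$-qubit state is defined by $\Delta(\rho)=n\varphi(r(\rho))$. Pure states have polarization one.

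\subsection{Mixed-state quantum Fisher information matrix}

If $\rt_{\thv}=\sum_\alpha\pi_\alpha\ket{\alpha}\bra{\alpha}$ is a spectral decomposition, the QFIM $F=F(\rt_{\thv})$ has entries
\begin{equation}\label{eq:qfim}
F_{ij}=\sum_{\pi_\alpha+\pi_\beta>0}\frac{2\,\mathrm{Re}\big[\bra{\alpha}\partial_i\rt_{\thv}\ket{\beta}\bra{\beta}\partial_j\rt_{\thv}\ket{\alpha}\big]}{\pi_\alpha+\pi_\beta}\,.
\end{equation}
We denote its eigenvalues by $\mu_1\geq\dots\geq\mu_M\geq0$. For a one-parameter curve $\rho(t)$, we write $\IC$ for the same expression at $t=0$. Thus $\vv^TF\vv$ is the value of $\IC$ for the curve $\rt_{\thv+t\vv}$.

We need two standard facts~\cite{braunstein}. Write $\dot\rho=(L\rho+\rho L)/2$ at $t=0$, with $L$ Hermitian, so that $\IC=\Tr[\rho L^2]$. If $P_x(t)$ are the outcome probabilities in an eigenbasis of $L$, and $O$ is any observable, then
\begin{equation}\label{eq:bc}
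\IC=\sum_{x:\,P_x>0}\frac{\dot P_x^2}{P_x}\,,\qquad \IC\,\Tr[\rho O^2]\geq\big(\Tr[\dot\rho\, O]\big)^2 .
\end{equation}
We also use the squared Bures distance $\BC(\rho,\sigma)=2\big(1-\Tr|\sqrt\rho\sqrt\sigma|\big)$. It is convex in $\rho$, it does not increase under measurements, and it satisfies $\BC(\rho,\sigma)\leq S(\rho\|\sigma)$.

\section{Results}

\subsection{Single-qubit toy model}\label{sec:toy}

Take one qubit in the state $\ket{0}$, let every generator be $\omega X/2$, and let every noise channel be depolarizing with $\lambda=1-p$. The output Bloch vector has length $\lambda^{M+1}$ and is rotated by the angle $\omega\sum_m\theta_m$. Hence
\begin{equation}
F_{ij}=\omega^2\lambda^{2(M+1)}\quad\text{for all }i,j\,,\qquad \mu_1=M\omega^2\lambda^{2(M+1)}\,.
\end{equation}
Two lessons follow. First, the top eigenvalue can exceed the entries by a factor $M$. Second, the set of output states does not depend on $\omega$, whereas $F$ grows like $\omega^2$. Therefore no bound on the distances between outputs can by itself bound the QFIM.

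The second point is the gap in Appendix~D of Ref.~\cite{glc}. There, a bound on $\BC(\rt_{\thv},\rt_{\thv+\boldsymbol\delta})$ that is independent of $\boldsymbol\delta$ and of the generators is transferred to the quadratic term of the expansion in $\boldsymbol\delta$. To justify such a step, one has to use the fact that the output cannot oscillate arbitrarily fast.

\subsection{Arbitrary noise}

Our first result shows that the widths of the generators are the only additional information needed.

\begin{theorem}\label{th:bures}
Let the channels $\NC_m$ in Eq.~\eqref{eq:qnn} be arbitrary. For every state $\sigma$ and all $\thv,\vv\in\mathbb{R}^M$,
\begin{equation}
\vv^TF(\rt_{\thv})\vv\leq\Omega(\vv)^2\min\Big\{1,\;15\sup_{t\in\mathbb{R}}\BC(\rt_{\thv+t\vv},\sigma)\Big\}\,.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{ap:bures}. The bound involves neither the dimension nor the smallest eigenvalue of any state. It therefore turns any estimate showing that the outputs of a circuit concentrate in relative entropy, uniformly in the parameters, into an estimate for the QFIM with the same rate.

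\subsection{Local unital noise plus global unital channels}

To apply Theorem~\ref{th:bures} we need to know how fast a noise layer produces entropy.

\begin{lemma}\label{lem:mgl}
If $\NC$ is a noise layer with factor $\lambda$, then $r(\NC(\rho))\leq\lambda\, r(\rho)$ for every $n$-qubit state $\rho$.
\end{lemma}

For depolarizing noise this is Theorem~2 of Beigi and Mehrabi~\cite{beigi}, who also treat a two-parameter family of Pauli channels. We need it for all unital qubit channels, and prove it in Appendix~\ref{ap:mgl}. We can now state our main result.

\begin{theorem}\label{th:main}
Let each $\NC_m$ in Eq.~\eqref{eq:qnn} be a noise layer with factor $\lambda_m$, and let the input have polarization at most $r\in(0,1]$. Set
\begin{equation}
\Lambda=\prod_{m=1}^{M+1}\lambda_m\,,\qquad s=n\,r^2\Lambda^2\,.
\end{equation}
\begin{enumerate}
\item[(i)] For all $\thv$ and $\vv$,
\begin{equation}\label{eq:main1}
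\vv^TF(\rt_{\thv})\vv\leq\Omega(\vv)^2\min\{1,11s\}\,.
\end{equation}
\item[(ii)] There is a universal constant $C$ such that, if $\Lambda\leq1/2$ and $s<1$, then for all $\thv$ and $\vv$,
\begin{equation}\label{eq:main2}
\vv^TF(\rt_{\thv})\vv\leq\Omega(\vv)^2\,s\Big(1+\frac{C}{\ln(1/s)}\Big)\,.
\end{equation}
\item[(iii)] For all $n$, $M$, $r$, $\lambda_1,\dots,\lambda_{M+1}$ and every position $m$, there are such a QNN and a point $\thv$ with $\omega_m=1$ and
\begin{equation}
F_{mm}\geq\frac{s}{1+s}\,.
\end{equation}
Its noise can be taken to be purely local depolarizing. More generally, its $l$-th layer can be taken, up to single-qubit rotations, to be the tensor power of any prescribed unital qubit channel whose Bloch matrix has norm $\lambda_l$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{ap:main} for the proof. The choice $r=1$ covers every input. Since $|F_{ij}|\leq\sqrt{F_{ii}F_{jj}}$, the theorem determines the worst-case entry of the QFIM. For generators of width one, it lies between $s/(1+s)$ and $\min\{1,11s\}$, two quantities that differ by a factor of at most $12$. In the model of Ref.~\cite{glc} we obtain
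\begin{equation}\label{eq:exact}
\sup|F_{ij}|=(1+o(1))\,n\,(1-p)^{2(M+1)}
\end{equation}
whenever the right-hand side tends to zero, no matter how $n$, $M$ and $p$ vary. The supremum is over inputs, generators of width one, parameters, indices and the additional Pauli channels.

The theorem requires no depolarizing component in the noise. For example, it applies when each qubit suffers only $X$ and $Y$ errors. It can also improve the exponent when such a component is present. Suppose that each qubit undergoes independent bit and phase flips of probability $q<1/2$. A $Y$ error then has probability $q^2$, so any depolarizing component has $p\leq4q^2$. The rate stated in Ref.~\cite{glc} is thus at best $e^{-8q^2(M+1)}$. Theorem~\ref{th:main} gives the optimal rate $(1-2q)^{2(M+1)}\leq e^{-4q(M+1)}$.

Unitality cannot be dropped. For one qubit under amplitude damping of strength $\gamma$, with input $\ket0$, $\thv=0$ and $H_M=X/2$, one has $F_{MM}=1-\gamma$ at every depth.

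\subsection{Decay of the individual eigenvalues}

From now on all layers have the same factor $\lambda<1$. Theorem~\ref{th:main} gives
\begin{equation}\label{eq:top}
\mu_1\leq\Tr F\leq11\,Mn\,\omega^2\lambda^{2(M+1)}\,.
\end{equation}
One expects few eigenvalues to be this large, because only $3n$ Pauli strings have weight one, and heavier strings are damped faster. To make this precise, let
\begin{equation}
N_w=\sum_{u=1}^{w}3^u\binom{n}{u}
\end{equation}
be the number of non-identity Pauli strings of weight at most $w$.

\begin{theorem}\label{th:spec}
Let every $\NC_m$ be a noise layer with factor $\lambda$. For every input, every $\thv$, and all integers $1\leq w\leq n$ and $N_w\leq k\leq M$,
\begin{equation}\label{eq:spec}
\mu_k\leq K M\omega^2\,\lambda^{2(M+1)+2w(\sqrt k-\sqrt{N_w})^2}\,,
\end{equation}
with $K=(12n)^{4(w+1)}$. If $\lambda^{M-k+1}\leq(12n)^{-2}$, one can take $K=5n$.
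\end{theorem}

This theorem is proven in Appendix~\ref{ap:spec}. The next one, proven in Appendix~\ref{ap:tight}, provides the corresponding examples.

\begin{theorem}\label{th:tight}
Let every $\NC_m$ be local depolarizing noise with $\lambda=1-p\in(0,1)$, and let the input be $\ket{0}^{\otimes n}$. Each of the following holds for a suitable choice of parameters and of generators of width one.
\begin{enumerate}
\item[(i)] If $m_0<M$ is a positive integer with $n\lambda^{2m_0}\leq1/2$, then $\mu_1\geq\frac16(M-m_0)\,n\,\lambda^{2(M+1)}$.
\item[(ii)] If $w\geq0$ and $1\leq k\leq\min\big\{M,\binom{n}{w+1}\big\}$, then $\mu_k\geq\lambda^{2(M+1)+2wk}$.
\end{enumerate}
\end{theorem}

Part (i) shows that Eq.~\eqref{eq:top} is tight up to a constant for $M\geq2m_0$, that is, from logarithmic depth on. Part (ii) shows that the additional exponent in Eq.~\eqref{eq:spec}, which is $(2-o(1))wk$ for $k\gg N_w$, is optimal to leading order throughout the range $N_w\ll k\leq\binom{n}{w+1}$.

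For example, fix $p$ and a non-integer $a>1$, and let $M=\lceil n^a\rceil$ with $n\to\infty$. Taking $k=M$ and $w=\lfloor a\rfloor$ in the two theorems, we find that the largest possible value of the smallest eigenvalue is
\begin{equation}
\sup\mu_M=(1-p)^{(2\lceil a\rceil+o(1))M}\,.
\end{equation}
The exponent $2M$ of Ref.~\cite{glc} is thus multiplied by $\lceil a\rceil$.

\section{Implications to capacity measures and sensing}

Ref.~\cite{glc} proposes to measure the capacity of a noisy QNN by the number $D_1^{(\epsilon)}$ of QFIM eigenvalues larger than a threshold $\epsilon$, and leaves its study open. Take $\omega=1$ and $\epsilon\leq1/2$. By Eq.~\eqref{eq:top}, $D_1^{(\epsilon)}=0$ for every QNN once $11Mn\lambda^{2(M+1)}\leq\epsilon$. By Theorem~\ref{th:main}(iii), some QNN has $D_1^{(\epsilon)}\geq1$ as long as $n\lambda^{2(M+1)}>2\epsilon$. For fixed $\lambda$ and $n/\epsilon\to\infty$, the largest depth compatible with non-zero capacity is therefore
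\begin{equation}
M=(1+o(1))\,\frac{\ln(n/\epsilon)}{2\ln(1/\lambda)}\,.
\end{equation}

The same proof also bounds the Fisher information about parameters that are already encoded in the input. This is the situation of a sensor whose probe is processed by a noisy circuit.

\begin{corollary}\label{cor:sdpi}
Fix a circuit $\widetilde\CC_{\thv}$ as in Theorem~\ref{th:main} and put $s=n\Lambda^2$. For every differentiable family of inputs $\rho_{\boldsymbol\phi}$, the QFIMs with respect to $\boldsymbol\phi$ satisfy the matrix inequality
\begin{equation}
F\big(\widetilde\CC_{\thv}(\rho_{\boldsymbol\phi})\big)\leq\min\{1,11s\}\,F(\rho_{\boldsymbol\phi})\,.
\end{equation}
If $s\leq1/4$, the coefficient can be replaced by $s(1+C/\ln(1/s))$. No coefficient smaller than $s/(1+s)$ is valid for all such circuits.
\end{corollary}

The proof is in Appendix~\ref{ap:cor}.

\section{Conclusions}

Under unital single-qubit noise, the worst-case entry of the QFIM is governed by the single number $s=nr^2\Lambda^2$. We have determined this entry up to a universal constant for all $s$, and to leading order for small $s$. We have also shown that the optimal decay exponent of the $k$-th eigenvalue increases with $k$, in a way set by the number of low-weight Pauli strings.

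Several questions remain. We have not found the exact worst case when $s$ is of order one, nor the exact constant for the top eigenvalue. Our constant $C$ is large, so Eq.~\eqref{eq:main1} is the bound to use for numerical estimates. The examples that attain the factor $n$ use a gate acting on all qubits, and smaller prefactors may hold for geometrically local circuits. Finally, Theorem~\ref{th:bures} does not depend on the local dimension or on unitality, so it can be combined with concentration bounds for other noise models.

\appendix

\section{Proof of Theorem~\ref{th:bures}}\label{ap:bures}

We say that a curve of states $\rho(t)$, $t\in\mathbb{R}$, has \emph{bandwidth} $\Omega$ if it has a purification of the form $\ket{\psi(t)}=\sum_\nu e^{i\nu t}\ket{\psi_\nu}$, where the sum is finite and $|\nu|\leq\Omega/2$. Applying a fixed channel preserves this property, by Stinespring dilation.

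The curve $\rt_{\thv+t\vv}$ has bandwidth $\Omega(\vv)$. To see this, purify the input and dilate every $\NC_m$. Shift each $H_m$ by a multiple of the identity so that its spectrum lies in $[-\omega_m/2,\omega_m/2]$, and expand each gate in its eigenprojections.

It thus suffices to prove that every curve of bandwidth $\Omega$ satisfies
\begin{equation}\label{eq:curve}
\IC\leq\Omega^2\min\big\{1,\,15\sup_t\BC(\rho(t),\sigma)\big\}\,.
\end{equation}

\begin{proof}
If $\Omega=0$ the curve is constant. Otherwise we rescale $t$ so that $\Omega=1$.

For $l\in\mathbb{Z}$ let $t_l=(l+\frac12)\pi$ and $c_l=t_l^{-2}$. Then $\sum_lc_l=1$. The even and the odd indices each carry weight $1/2$, because $l\mapsto-1-l$ preserves $c_l$ and changes the parity. The Fourier series of the triangle wave gives $\sum_l(-1)^lc_le^{i\nu t_l}=i\nu$ for $|\nu|\leq1$. By linearity, every vector-valued finite sum $g(t)=\sum_{|\nu|\leq1}e^{i\nu t}g_\nu$ obeys Boas' formula~\cite{boas},
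\begin{equation}\label{eq:boas}
\dot g(0)=\sum_{l\in\mathbb{Z}}(-1)^lc_l\,g(t_l)\,.
\end{equation}
The frequencies of $\rho(t)$ lie in $[-1,1]$, so
\begin{equation}\label{eq:shift}
\dot\rho(0)=\frac{\rho_+-\rho_-}{2}\,,\qquad \rho_+=2\sum_{l\text{ even}}c_l\,\rho(t_l)\,,\qquad\rho_-=2\sum_{l\text{ odd}}c_l\,\rho(t_l)\,.
\end{equation}
Both $\rho_+$ and $\rho_-$ are mixtures of points of the curve.

Let $\{\ket x\}$ be the basis in Eq.~\eqref{eq:bc}, and let $\E_x$ be the uniform average over its $d$ elements. Define
\begin{equation}\label{eq:fab}
f_x=d\bra{x}\rho(0)\ket{x}\,,\qquad a_x=d\bra{x}\rho_+\ket{x}\,,\qquad b_x=d\bra{x}\rho_-\ket{x}\,,\qquad J_x=\frac{(a_x-b_x)^2}{4f_x}\,,
\end{equation}
with $J_x=0$ if $f_x=0$. Then $\IC=\E_xJ_x$.

Fix $x$, drop it from the notation, and put $u(t)=\sqrt d\,(\bra x\otimes\id)\ket{\psi(t)}$. We have $f=\|u(0)\|^2$ and $(a-b)/2=2\,\mathrm{Re}\langle u(0),\dot u(0)\rangle$. By the Cauchy--Schwarz inequality,
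\begin{equation}\label{eq:Ju}
\sqrt J\leq2\|\dot u(0)\|\,.
\end{equation}
Squaring and averaging over $x$ gives $\IC\leq4\|\dot\psi(0)\|^2$. This is at most $1$, by Eq.~\eqref{eq:boas} applied to $\psi(2t)$, which proves the first bound.

For the second bound, apply Eq.~\eqref{eq:boas} to $u(t)\cos(t/2)$. This function has frequencies in $[-1,1]$ and derivative $\dot u(0)$ at zero, and $|\cos(t_l/2)|=2^{-1/2}$. Using Jensen's inequality on the even and odd indices separately, we find
\begin{equation}
\|\dot u(0)\|\leq\frac{1}{\sqrt2}\sum_lc_l\|u(t_l)\|\leq\frac{\ell}{\sqrt2}\,,\qquad\text{where }\ \ell=\frac{\sqrt a+\sqrt b}{2}\,.
\end{equation}
So Eq.~\eqref{eq:Ju} gives $\sqrt J\leq\sqrt2\,\ell$. The definition of $J$ gives $\sqrt{fJ}\leq\ell\,|\sqrt a-\sqrt b|$. Combining the two,
\begin{equation}
\ell\sqrt J=\sqrt{fJ}+(\ell-\sqrt f)\sqrt J\leq\ell\,\Big(|\sqrt a-\sqrt b|+\sqrt2\,|\ell-\sqrt f|\Big)\,.
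\end{equation}
We may cancel $\ell$, since $J=0$ when $\ell=0$.

For any $z\geq0$, the expression in parentheses is the inner product of $(\sqrt a-\sqrt z,\sqrt b-\sqrt z,\sqrt f-\sqrt z)$ with one of the four vectors $\pm(1,-1,0)\pm(1,1,-2)/\sqrt2$. Each of these has squared length $5$. Hence
\begin{equation}\label{eq:point}
J\leq5\Big[(\sqrt a-\sqrt z)^2+(\sqrt b-\sqrt z)^2+(\sqrt f-\sqrt z)^2\Big]\,.
\end{equation}
Now take $z_x=d\bra x\sigma\ket x$ and average over $x$. Each of the three averages is the value of $\BC$ on a pair of measured states. By monotonicity,
\begin{equation}
\IC\leq5\big[\BC(\rho_+,\sigma)+\BC(\rho_-,\sigma)+\BC(\rho(0),\sigma)\big]\,,
\end{equation}
and convexity of $\BC$ yields Eq.~\eqref{eq:curve}.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}

We use the normalized Schatten norms $\|A\|_q=(\Tr|A|^q/d)^{1/q}$. Every unital channel is a contraction for each of them. A \emph{segment} is a composition of noise layers and gates. Its factor is the product of the factors of its layers, with the empty product equal to one. The following lemma is proven in Appendix~\ref{ap:seg}.

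\begin{lemma}\label{lem:seg}
Let $\TC$ be a segment with factor $\Gamma$.
\begin{enumerate}
\item[(a)] For any $x\in[\Gamma,1]$, one can cut $\TC=\TC''\circ\TC'$ into segments with factors $\Gamma''\Gamma'=\Gamma$ and $\Gamma'\in(x/6,x]$. Alternatively, one can arrange $\Gamma''\in(x/6,x]$. The cut splits no gate and does not depend on the gate parameters.
\item[(b)] $\|\TC(A)\|_{2/\Gamma}\leq\|A\|_2$ for every operator $A$.
\item[(c)] Let $\varsigma_1\geq\varsigma_2\geq\cdots$ be the singular values of $\TC$ on the traceless Hermitian operators with the norm $\|\cdot\|_2$, padded with zeros. Then $\varsigma_1\leq\Gamma$, and $\varsigma_i\leq\Gamma^{1+w(1-N_w/i)}$ whenever $1\leq w\leq n$ and $i\geq N_w$.
\item[(d)] Let $\rho$ be any state. If $\Gamma\leq1/n$, then $\|d\,\TC(\rho)-\id\|_2\leq6n\Gamma$. If $\Gamma\leq(12n)^{-2}$, then $\|d\,\TC(\rho)-\id\|_\infty\leq1/2$.
\end{enumerate}
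\end{lemma}

We also need the function $\eta(y)=y\ln y-y+1\geq0$, for which $\Delta(\rho)=\Tr[\eta(d\rho)]/d$. It satisfies
\begin{equation}\label{eq:eta}
(y-1)^2\leq2\max\{1,y\}\,\eta(y)\quad(y\geq0)\,,\qquad y-1\leq\frac{2\eta(y)}{\ln y}\quad(y\geq e^2)\,.
\end{equation}
The first inequality is Taylor's theorem with $\eta''(y)=1/y$. The second follows from $\eta(y)\geq y(\ln y-1)$.

\begin{proof}[Proof of (i) and (ii)]
We prove both bounds for any curve of bandwidth $\Omega$ each of whose points is the output of a segment with factor $\Lambda$ on an input of polarization at most $r$. The curve $\rt_{\thv+t\vv}$ is of this kind. As before, we may take $\Omega=1$.

Gates preserve the polarization, so Lemma~\ref{lem:mgl} gives
\begin{equation}\label{eq:ent}
\Delta(\rho(t))\leq n\varphi(r\Lambda)\quad\text{for all }t\,.
\end{equation}
By Eq.~\eqref{eq:phi}, $\BC(\rho(t),\id/d)\leq s\ln2$. Part (i) now follows from Eq.~\eqref{eq:curve}, since $15\ln2<11$.

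For $e^{-10}<s<1$, part (ii) follows from part (i) provided that $C\geq100$. Assume then that $s\leq e^{-10}$, and set $\zeta=s^{1/5}\leq e^{-2}$. We use the notation of Eq.~\eqref{eq:fab}. Call an outcome $x$ \emph{regular} if $f_x$, $a_x$ and $b_x$ all lie in $[1-\zeta,1+\zeta]$.

\emph{Regular outcomes.} For these, Eq.~\eqref{eq:eta} gives
\begin{equation}
J_x\leq\frac{(a_x-1)^2+(b_x-1)^2}{2(1-\zeta)}\leq\frac{1+\zeta}{1-\zeta}\big[\eta(a_x)+\eta(b_x)\big]\,.
\end{equation}
By data processing, convexity and Eq.~\eqref{eq:ent}, we have $\E_x\eta(a_x)\leq\Delta(\rho_+)\leq n\varphi(r\Lambda)$, and likewise for $b$. By Eq.~\eqref{eq:phi}, the regular outcomes contribute to $\IC=\E_xJ_x$ at most
\begin{equation}\label{eq:good}
\frac{1+\zeta}{1-\zeta}\,s(1+s)\,.
\end{equation}

\emph{A decomposition of the outputs.} We claim that for every $t$ there are Hermitian operators $g$ and $h$ with
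\begin{equation}\label{eq:gh}
d\rho(t)-\id=g+h\,,\qquad\|g\|_4^2\leq\frac{200s}{\zeta}\,,\qquad\|h\|_1\leq\frac{200s}{\ln(1/\zeta)}\,.
\end{equation}
Since $\Lambda\leq1/2$, Lemma~\ref{lem:seg}(a) lets us write $\rho(t)=\TC''(\rho')$, where $\TC''$ has factor $\Gamma''\in(1/12,1/2]$. By Lemma~\ref{lem:mgl}, the state at the cut satisfies
\begin{equation}
\Delta(\rho')\leq n\varphi(r\Lambda/\Gamma'')\leq144\,s\ln2\leq100s\,.
\end{equation}
Split $d\rho'-\id=g_0+h_0$, where $g_0$ is the part on which the eigenvalues of $d\rho'$ are at most $1/\zeta$, and $h_0$ is the rest. Equation~\eqref{eq:eta} gives $\|g_0\|_2^2\leq2\Delta(\rho')/\zeta$ and $\|h_0\|_1\leq2\Delta(\rho')/\ln(1/\zeta)$. Put $g=\TC''(g_0)$ and $h=\TC''(h_0)$. The claim follows from Lemma~\ref{lem:seg}(b), because $2/\Gamma''\geq4$.

A decomposition as in Eq.~\eqref{eq:gh} is inherited by mixtures, by the triangle inequality. It is also inherited by diagonal parts, since taking the diagonal is a unital channel. So each $y\in\{f,a,b\}$ can be written as $y_x-1=g_x+h_x$, with $\E_xg_x^4\leq(200s/\zeta)^2$ and $\E_x|h_x|\leq200s/\ln(1/\zeta)$.

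\emph{Irregular outcomes.} Let $x$ be irregular, and choose $y\in\{f,a,b\}$ with $|y_x-1|$ largest, so that $|y_x-1|>\zeta$. For all $u\geq0$ one has $(\sqrt u-1)^2\leq\min\{|u-1|,|u-1|^2\}$. Thus Eq.~\eqref{eq:point} with $z=1$ gives
\begin{equation}
J_x\leq15\min\{|y_x-1|,|y_x-1|^2\}\leq15\Big(2|h_x|+\frac{16g_x^4}{\zeta^2}\Big)\,.
\end{equation}
For the last step, note that either $|y_x-1|\leq2|h_x|$ or $|y_x-1|\leq2|g_x|$, and in the second case use $|y_x-1|^2\leq|y_x-1|^4/\zeta^2$. Summing over the three choices of $y$, the irregular outcomes contribute at most
\begin{equation}\label{eq:bad}
45\Big(\frac{400s}{\ln(1/\zeta)}+\frac{16\,(200s)^2}{\zeta^4}\Big)=\OC\Big(\frac{s}{\ln(1/s)}+s^{6/5}\Big)\,.
\end{equation}
All constants are universal, and $s^{1/5}\leq2/\ln(1/s)$. Adding Eqs.~\eqref{eq:good} and~\eqref{eq:bad} proves (ii).
\end{proof}

\begin{proof}[Proof of (iii)]
After single-qubit rotations at its input and output, a unital qubit channel whose Bloch matrix has norm $\lambda_l$ is diagonal in the Pauli basis and maps $Z$ to $\lambda_lZ$~\cite{king02}. The depolarizing channel already has this form. Let $\NC_l$ be the $n$-th tensor power of such a channel.

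Take the input $\big((\id+rZ)/2\big)^{\otimes n}$, which has polarization $r$. Let $H_m=X^{\otimes n}/2$, and set all other angles to zero. The state entering gate $m$ is diagonal. Each $Z_j$ anticommutes with $H_m$, while each $Z_jZ_{j'}$ commutes with it. Hence $O=\sum_jZ_j$ satisfies
\begin{equation}
\Tr[\rt_{\thv}O]=nr\Lambda\cos\theta_m\,,\qquad\Tr[\rt_{\thv}O^2]=n+n(n-1)r^2\Lambda^2\leq n(1+s)\,.
\end{equation}
At $\theta_m=\pi/2$, Eq.~\eqref{eq:bc} gives $F_{mm}\geq s/(1+s)$.
\end{proof}

\section{Proof of Theorem~\ref{th:spec}}\label{ap:spec}

\begin{proof}
Write $\Lambda=\lambda^{M+1}$ and $E=w(\sqrt k-\sqrt{N_w})^2$, so that $E\leq w(M+1)$.

Suppose first that $\Lambda>(12n)^{-2}$. Then only the general value of $K$ is claimed, and the right-hand side of Eq.~\eqref{eq:spec} is at least $M\omega^2(12n)^{4(w+1)}\Lambda^{2(w+1)}\geq M\omega^2$. The claim follows from Theorem~\ref{th:bures}.

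Assume from now on that $\Lambda\leq(12n)^{-2}$. By Lemma~\ref{lem:seg}(d), all eigenvalues of $\rt_{\thv}$ are at least $1/(2d)$. With $\partial_{\vv}=\sum_mv_m\partial_m$, Eq.~\eqref{eq:qfim} gives
\begin{equation}\label{eq:hs}
\vv^TF\vv\leq2\,\|d\,\partial_{\vv}\rt_{\thv}\|_2^2\,.
\end{equation}
Define
\begin{equation}
i=\big\lceil\sqrt{kN_w}\,\big\rceil\,,\qquad j=k-i+1\,,\qquad\beta=w(1-N_w/i)\,.
\end{equation}
Then $N_w\leq i\leq k$ and $0\leq\beta\leq w$. Moreover $j\geq k-\sqrt{kN_w}$ and $\beta\geq w(1-\sqrt{N_w/k})$, so $j\beta\geq E$.

Consider any cut $\widetilde\CC_{\thv}=\TC''\circ\TC'$, with factors $\Gamma''\Gamma'=\Lambda$, such that $\TC''$ contains at most $k-i$ gates. Let $\rho'_{\thv}=\TC'(\rho)$ and $B=\sup_{\thv}\|d\rho'_{\thv}-\id\|_2$. If a unit vector $\vv$ vanishes on the gates of $\TC''$, then
\begin{equation}
d\,\partial_{\vv}\rt_{\thv}=\TC''(d\,\partial_{\vv}\rho'_{\thv})\,,\qquad\|d\,\partial_{\vv}\rho'_{\thv}\|_2\leq\Omega(\vv)B\leq\sqrt M\,\omega B\,.
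\end{equation}
The norm bound follows from Eq.~\eqref{eq:shift}, applied to the curve $\rho'_{\thv+t\vv}$ after rescaling $t$.

Require in addition that the traceless operator $\partial_{\vv}\rho'_{\thv}$ be orthogonal to the first $i-1$ right singular vectors of $\TC''$ (or to all of them, if there are fewer). In total we have imposed at most $(k-i)+(i-1)=k-1$ linear conditions on $\vv$. The Courant--Fischer principle, Eq.~\eqref{eq:hs} and Lemma~\ref{lem:seg}(c) therefore give
\begin{equation}\label{eq:cf}
\mu_k\leq2M\omega^2B^2\,(\Gamma'')^{2+2\beta}\,.
\end{equation}

The natural cut lies immediately after gate $M-k+i$. It leaves $k-i$ gates in $\TC''$, and has $\Gamma'=\lambda^{M-k+i}$ and $\Gamma''=\lambda^j$.

If $\lambda^{M-k+1}\leq(12n)^{-2}$, we use this cut. Lemma~\ref{lem:seg}(d) gives $d\rho'_{\thv}\leq\frac32\id$ for all $\thv$. By Eq.~\eqref{eq:eta}, Lemma~\ref{lem:mgl} and Eq.~\eqref{eq:phi},
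\begin{equation}
B^2\leq3\sup_{\thv}\Delta(\rho'_{\thv})\leq3n(\Gamma')^2\ln2\,.
\end{equation}
Since $6\ln2<5$, Eq.~\eqref{eq:cf} yields $\mu_k\leq5nM\omega^2\Lambda^2\lambda^{2E}$.

In general, we keep the natural cut if it has $\Gamma'\leq1/n$. Otherwise we use Lemma~\ref{lem:seg}(a) to cut where $\Gamma'\in(1/(6n),1/n]$. This cut comes later than the natural one, so it still leaves at most $k-i$ gates in $\TC''$, and it has $\Gamma''\leq6n\Lambda$. In both cases $\Gamma''\leq6n\lambda^j$, and $B\leq6n\Gamma'$ by Lemma~\ref{lem:seg}(d). Hence
\begin{equation}
\mu_k\leq2(6n)^2M\omega^2\Lambda^2(6n\lambda^j)^{2\beta}\leq2(6n)^{2(w+1)}M\omega^2\Lambda^2\lambda^{2E}\,,
\end{equation}
which implies Eq.~\eqref{eq:spec}.
\end{proof}

\section{Proof of Theorem~\ref{th:tight}}\label{ap:tight}

\begin{proof}[Proof of (i)]
We first concentrate polarization on one qubit by a majority vote, in the spirit of algorithmic cooling~\cite{schulman}, and then run the toy model on that qubit.

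Set $\theta_m=0$ for $m<m_0$, and let $q=\lambda^{m_0}$. Label the computational basis by $x\in\{\pm1\}^n$, and put $\Sigma(x)=\sum_jx_j$. The state entering gate $m_0$ is diagonal, with probabilities
\begin{equation}
2^{-n}\prod_j(1+qx_j)=2^{-n}(1-q^2)^{n/2}e^{\Sigma(x)\operatorname{artanh}q}\,.
\end{equation}
Let $\chi(x)$ be the sign of $\Sigma(x)$, with $\chi(x)=x_1$ when $\Sigma(x)=0$. This function is odd, and hence balanced. So there is a permutation $\Pi$ of the basis with $\Pi^\dagger Z_1\Pi=\sum_x\chi(x)\ket x\bra x$. Like any unitary, $\Pi$ equals $e^{-i\theta H}$ up to a phase, for some $\theta$ and some $H$ of width one. We use it as gate $m_0$. Just after this gate, the expectation of $Z_1$ is
\begin{equation}
z=(1-q^2)^{n/2}\,\E_x\sinh\big(|\Sigma|\operatorname{artanh}q\big)\geq(1-q^2)^{n/2}\,q\,\E_x|\Sigma|\,.
\end{equation}
H\"older's inequality gives $(\E_x|\Sigma|)^2\geq(\E_x\Sigma^2)^3/\E_x\Sigma^4\geq n/3$. Thus $z^2\geq(1-nq^2)nq^2/3\geq nq^2/6$.

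For $m>m_0$ take $H_m=X_1/2$ and $\theta_m=0$. Each of these parameters satisfies $\partial_m\Tr[\rt_{\thv}Y_1]=-z\lambda^{M+1-m_0}$. Let $\vv$ be the unit vector with equal components on them. Equation~\eqref{eq:bc} with $O=Y_1$ gives
\begin{equation}
\mu_1\geq\vv^TF\vv\geq(M-m_0)z^2\lambda^{2(M+1-m_0)}\geq\tfrac16(M-m_0)\,n\lambda^{2(M+1)}\,.
\end{equation}
\end{proof}

\begin{proof}[Proof of (ii)]
Take $\thv=0$. Assign to the last $k$ gates distinct sets $Q_m$ of $w+1$ qubits, and let $H_m=\frac12\prod_{j\in Q_m}X_j$. The output state is diagonal in the computational basis. The derivative $\partial_m\rt_{\thv}$ only connects basis states that differ exactly on $Q_m$, because the noise is diagonal in the Pauli basis. By Eq.~\eqref{eq:qfim}, the corresponding $k\times k$ block of $F$ is diagonal.

Fix $j\in Q_m$, and let $O=Y_j\prod_{j'\in Q_m\setminus\{j\}}X_{j'}$. This Pauli string has weight $w+1$, and $i[H_m,O]=-Z_j$. There are $m$ noise layers before gate $m$ and $M+1-m\leq k$ after it. Hence
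\begin{equation}
\big|\partial_m\Tr[\rt_{\thv}O]\big|=\lambda^{m}\lambda^{(w+1)(M+1-m)}\geq\lambda^{M+1+wk}\,.
\end{equation}
By Eq.~\eqref{eq:bc}, every diagonal entry of the block is at least $\lambda^{2(M+1)+2wk}$. Cauchy interlacing gives the same bound for $\mu_k$.
\end{proof}

\section{Proof of Corollary~\ref{cor:sdpi}}\label{ap:cor}

\begin{proof}
Fix a point and a direction in the space of parameters $\boldsymbol\phi$. Let $\rho$ be the input there, let $\dot\rho=(L\rho+\rho L)/2$ be its derivative, and let $\Omega^2=\Tr[\rho L^2]$ be its Fisher information. If $\Omega=0$, then $\dot\rho=0$ and there is nothing to prove.

Otherwise, let $\ket\psi$ purify $\rho$, and put $\ket{\psi'}=(L\otimes\id)\ket\psi/\Omega$. This is a unit vector. It is orthogonal to $\ket\psi$, since $\Tr[\rho L]=\Tr\dot\rho=0$. The vectors $\cos(\Omega t/2)\ket\psi+\sin(\Omega t/2)\ket{\psi'}$ purify a curve of bandwidth $\Omega$ with value $\rho$ and derivative $\dot\rho$ at $t=0$. Its image under $\widetilde\CC_{\thv}$ is a curve of the kind treated in Appendix~\ref{ap:main}, with $r=1$. The Fisher information depends only on the value and the first derivative, so both upper bounds follow. Note that $s\leq1/4$ implies $\Lambda\leq1/2$.

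For the lower bound, take local depolarizing noise, trivial gates and the inputs $e^{-i\phi X^{\otimes n}/2}\ket0^{\otimes n}$. These inputs have Fisher information one. The computation for Theorem~\ref{th:main}(iii) shows that at $\phi=\pi/2$ the output has Fisher information at least $s/(1+s)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:mgl}}\label{ap:mgl}

As in Ref.~\cite{beigi}, we argue by induction, separating one qubit and estimating the effect of partially dephasing it. We use three known results.
\begin{enumerate}
\item \emph{Mrs.~Gerber's lemma}~\cite{wyner}. For $0\leq\lambda\leq1$, the function $y\mapsto\varphi(\lambda\varphi^{-1}(y))$ is concave on $[0,\ln2]$.
\item \emph{King's decomposition} (Ref.~\cite{king02}, Lemma~4). Let $\ZC_u$ be the qubit channel that multiplies off-diagonal entries by $u$. Let $\Phi$ be a unital qubit channel whose Bloch matrix has norm $u$, and let $\tau$ be a qubit state. Then $\Phi$ is a convex combination of channels $A\mapsto W\ZC_u(UAU^\dagger)W^\dagger$, with $U,W$ unitary and $\Tr[ZU\tau U^\dagger]=0$.
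\item \emph{Frenkel's formula} (Ref.~\cite{frenkel}, in the form of Corollary~2.3 of Ref.~\cite{hirche}). For states $\xi$ and $\sigma$,
\begin{equation}\label{eq:frenkel}
S(\xi\|\sigma)=\int_1^\infty\Big(\frac{\Tr(\xi-\gamma\sigma)_+}{\gamma}+\frac{\Tr(\sigma-\gamma\xi)_+}{\gamma^2}\Big)\mathrm{d}\gamma\,,
\end{equation}
where $A_+$ denotes the positive part of $A$.
\end{enumerate}

\begin{proof}
Unital channels do not increase $\Delta$, so it suffices to treat $\Phi_1\otimes\cdots\otimes\Phi_n$. The case of zero polarization is trivial. Fix $r\in(0,1]$. The concave non-decreasing function in item 1 has a supporting line at $\varphi(r)$ with non-negative slope. Thus there are $c\geq0$ and $\kappa$ such that
\begin{equation}\label{eq:line}
\varphi(\lambda y)\leq c\,\varphi(y)+\kappa\quad\text{for all }y\in[0,1]\,,
\end{equation}
with equality at $y=r$. We will show that, for every $n$ and every $n$-qubit state $\rho$,
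\begin{equation}\label{eq:ind}
\Delta\big((\Phi_1\otimes\cdots\otimes\Phi_n)(\rho)\big)\leq c\,\Delta(\rho)+n\kappa\,.
\end{equation}
If $\rho$ has polarization $r$, the right-hand side equals $n\varphi(\lambda r)$, which proves the lemma.

Equation~\eqref{eq:ind} is trivial for $n=0$. For the inductive step, apply King's decomposition to $\Phi_1$, with $\tau$ the first marginal of $\rho$. Since $\Delta$ is convex and unitarily invariant, we may assume that $\Phi_1=\ZC_{\lambda'}$ with $0\leq\lambda'\leq\lambda$, and that $\Tr[Z_1\rho]=0$.

Let $\Psi=\Phi_2\otimes\cdots\otimes\Phi_n$, and let $\PC=\ZC_0\otimes\mathrm{id}$ be the complete dephasing of the first qubit. Define
\begin{equation}
\xi=(\mathrm{id}\otimes\Psi)(\rho)\,,\qquad\sigma=\PC(\xi)\,,\qquad\delta=\xi-\sigma\,,\qquad G(u)=S(\sigma+u\delta\|\sigma)\quad(|u|\leq1)\,.
\end{equation}
Conjugation by $Z_1$ fixes $\sigma$ and changes the sign of $\delta$. Hence $\sigma\pm\delta$ are states and $G$ is even. The output of the product channel is $\sigma+\lambda'\delta$. Because $\PC$ is a pinching,
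\begin{equation}\label{eq:chain}
\Delta(\sigma+\lambda'\delta)=\Delta(\sigma)+G(\lambda')\,,\qquad\Delta(\rho)=\Delta(\PC(\rho))+S(\rho\|\PC(\rho))\,.
\end{equation}

We first bound $\Delta(\sigma)$. The condition $\Tr[Z_1\rho]=0$ means that $\PC(\rho)=\frac12\sum_{b=0,1}\ket b\bra b\otimes\rho_b$ for two states $\rho_b$ on $n-1$ qubits. By the inductive hypothesis,
\begin{equation}\label{eq:diag}
\Delta(\sigma)=\frac12\sum_b\Delta(\Psi(\rho_b))\leq\frac c2\sum_b\Delta(\rho_b)+(n-1)\kappa=c\,\Delta(\PC(\rho))+(n-1)\kappa\,.
\end{equation}

We now bound $G(\lambda')$. The function $x\mapsto\Tr(\delta-x\sigma)_+$ is convex. It vanishes for $x\geq1$ and equals $-x$ for $x\leq-1$. Its distributional second derivative is therefore the law of a random variable $R\in[-1,1]$ with $\E R=0$, and $\Tr(\delta-x\sigma)_+=\E(R-x)_+$ for all $x$. By rescaling, and by the identity $A_+=A+(-A)_+$ when $\alpha<0$, we get
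\begin{equation}
\Tr(\alpha\delta+\alpha'\sigma)_+=\E(\alpha R+\alpha')_+\quad\text{for all real }\alpha,\alpha'\,.
\end{equation}
Insert this into Eq.~\eqref{eq:frenkel}, and use the scalar identity
\begin{equation}
\int_1^\infty\Big(\frac{(y-\gamma)_+}{\gamma}+\frac{(1-\gamma y)_+}{\gamma^2}\Big)\mathrm{d}\gamma=\eta(y)\qquad(y\geq0)\,.
\end{equation}
The result is $G(u)=\E\,\eta(1+uR)$. Averaging $G(u)$ and $G(-u)$ gives $G(u)=\E\,\varphi(u|R|)$ for $0\leq u\leq1$. Equation~\eqref{eq:line} then yields
\begin{equation}\label{eq:coh}
G(\lambda')\leq\E\,\varphi(\lambda|R|)\leq c\,G(1)+\kappa\leq c\,S(\rho\|\PC(\rho))+\kappa\,.
\end{equation}
The last step is data processing under $\mathrm{id}\otimes\Psi$, which commutes with $\PC$. Adding Eqs.~\eqref{eq:diag} and~\eqref{eq:coh}, and using Eq.~\eqref{eq:chain}, proves Eq.~\eqref{eq:ind}.
\end{proof}

\section{Proof of Lemma~\ref{lem:seg}}\label{ap:seg}

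\begin{proof}
(a) Every real $3\times3$ matrix of norm at most $1/3$ is the Bloch matrix of a channel. Indeed, up to rotations it is diagonal, and the cube $[-\frac13,\frac13]^3$ lies in the tetrahedron of Pauli channels. Hence a qubit channel with Bloch matrix $T$ of norm below $1/6$ is the composition of the channel with Bloch matrix $2T$ and the depolarizing channel with $p=1/2$. So a layer with factor $\lambda<1/6$ is a composition of two layers with factors $2\lambda$ and $1/2$. Repeating this, we may assume that every layer has factor at least $1/6$. The shortest initial (or final) piece with factor at most $x$ then has factor larger than $x/6$.

(b) Theorem~3 of Ref.~\cite{king14} states that $\|\Psi\otimes\Phi\|_{2\to q}=\|\Psi\|_{2\to q}\|\Phi\|_{2\to q}$ for $q\geq2$, whenever $\Psi$ is completely positive and $\Phi$ is a unital qubit channel. The norm $\|\Phi\|_{2\to q}$ is attained on a positive matrix~\cite{audenaert}. Up to scaling, such a matrix has eigenvalues $1\pm y$, and its image has eigenvalues $1\pm y'$ with $0\leq y'\leq\lambda y$. The two-point inequality~\cite{bonami},
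\begin{equation}
\Big(\frac{(1+\lambda y)^q+(1-\lambda y)^q}{2}\Big)^{1/q}\leq\sqrt{1+y^2}\qquad(0\leq y\leq1,\ \ 2\leq q\leq1+\lambda^{-2})\,,
\end{equation}
then gives $\|\Phi\|_{2\to q}\leq1$ in this range of $q$.

Since $2/\lambda\leq1+\lambda^{-2}$, every layer with factor $\lambda$ satisfies $\|\NC\|_{2\to2/\lambda}\leq1$. It also satisfies $\|\NC\|_{\infty\to\infty}\leq1$. Riesz--Thorin interpolation for Schatten norms gives $\|\NC\|_{q\to q/\lambda}\leq1$ for all $q\geq2$. Gates preserve all these norms, so composing the bounds proves (b).

(c) In the Pauli basis, $\Phi_j$ is the direct sum of the number $1$ and its Bloch matrix. The singular values of $\Phi_1\otimes\cdots\otimes\Phi_n$ on traceless operators can therefore be labeled by the non-identity Pauli strings, in such a way that a string of weight $u$ carries a value at most $\lambda^u$. All of them are at most $\lambda$, and all but $N_w$ of them are at most $\lambda^{w+1}$. For $i\geq N_w$, the product of the $i$ largest is thus at most $\lambda^{i+w(i-N_w)}$.

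The product of the $i$ largest singular values is the norm of the $i$-th exterior power, so it is submultiplicative under composition. Gates and unital channels preserve the traceless Hermitian operators and are contractions on them. Hence $\varsigma_1\leq\Gamma$, and
\begin{equation}
\varsigma_i^{\,i}\leq\varsigma_1\cdots\varsigma_i\leq\Gamma^{\,i+w(i-N_w)}\,.
\end{equation}

(d) We have $\|A\|_\infty\leq2^{n/q}\|A\|_q$. By (b), a segment with factor at most $1/n$ therefore has $2\to\infty$ norm at most $\sqrt2$. Its adjoint is a segment with the same factor, so by duality its $1\to2$ norm is also at most $\sqrt2$.

Let $\Gamma\leq1/n$, and cut $\TC$ so that $\Gamma'\in(1/(6n),1/n]$. Since $\|d\rho\|_1=1$,
\begin{equation}
\|d\,\TC'(\rho)-\id\|_2^2=\|d\,\TC'(\rho)\|_2^2-1\leq1\,.
\end{equation}
By (c), $\TC''$ shrinks this norm by a factor $\Gamma''\leq6n\Gamma$. This proves the first claim.

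Finally, let $\Gamma\leq(12n)^{-2}$, and cut $\TC$ so that $\Gamma''\in(1/(6n),1/n]$. Then $\Gamma'\leq6n\Gamma\leq1/(24n)$, and the first claim gives $\|d\,\TC'(\rho)-\id\|_2\leq1/4$. Applying $\TC''$ gives $\|d\,\TC(\rho)-\id\|_\infty\leq\sqrt2/4<1/2$.
\end{proof}

\end{document}
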